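\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{Learning Cumulative Distributions over\\ Arbitrarily Many Quantum Measurement Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gong and Aaronson extended \textit{shadow tomography} to measurements with $K$ outcomes, at a cost linear in $K$. This cost comes from asking for accuracy in total variation distance. The outcomes of a physical observable are numbers, and for a single observable the Dvoretzky--Kiefer--Wolfowitz inequality gives the whole cumulative distribution function at a cost independent of $K$. We ask whether this remains true for many observables that do not commute, and prove that it does. Given $M$ measurements with ordered outcomes, $O(\log M\log(M/\delta)/\epsilon^2)$ copies of an unknown state suffice to learn all $M$ cumulative distribution functions to uniform error $\epsilon$ with probability $1-\delta$. The bound depends on neither $K$ nor the dimension, holds for unbounded observables with continuous spectra, and equals the best dimension-free bound known for $K=2$. It implies that any $M$ real-valued estimators, whatever their error bars, can be run together with polylogarithmic overhead. In contrast, naming one possible outcome of each measurement can require $M/2$ copies.
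\end{abstract}

\section{Introduction}

How much data is needed to predict the results of an experiment? In quantum physics the question is sharpened by the fact that measuring a system disturbs it. One can prepare for every experiment at once by \textit{quantum state tomography}, but for a $d$-dimensional state $\rho$ this takes $\Theta(d^2)$ copies \cite{Haah,OW}, and $d$ is exponential in the number of qubits.

Aaronson's \textit{shadow tomography} problem \cite{Aar} asks only for the acceptance probabilities of $M$ known two-outcome measurements, each to within $\epsilon$. His bound was polynomial in $\log M$, $\log d$ and $1/\epsilon$, and it was improved in a sequence of works \cite{AR,BO,COPW}. Recently, Jeronimo, Huang and Liu \cite{JHL} and Grewal, Pelecanos, Spilecki, Tang and Wright \cite{GPSTW} removed the dimension altogether. With failure probability $\delta$, they use
\begin{align}\label{eq:two}
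N=O\left(\frac{\log M\log(M/\delta)}{\epsilon^2}\right)
\end{align}
copies. Gong and Aaronson \cite{GA} introduced the version with $K$ outcomes per measurement. They learn all $M$ distributions in total variation distance from $\tilde O(K\log^2M\log d/\epsilon^4)$ copies. A linear dependence on $K$ is needed even for one classical distribution, and they point out that $K$ is often exponentially large.

Many measurements with a large $K$, such as energy or position, have \textit{ordered} outcomes. For these one often wants the cumulative distribution function, which gives the quantiles and the probability of every interval. For one measurement, $O(1/\epsilon^2)$ samples determine this function to uniform error $\epsilon$ \cite{DKW,Massart}. For $M$ commuting measurements, $O(\log M/\epsilon^2)$ samples do. Neither bound involves $K$. Does the number of outcomes remain irrelevant when the measurements do not commute?

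\subsection{Our Results}

For a distribution $\bm p$ on $[K]=\{1,\dots,K\}$, write $F_{\bm p}(t)=\bm p([1,t])$. The \textit{Kolmogorov distance} is $\dK(\bm p,\bm q)=\sup_t|F_{\bm p}(t)-F_{\bm q}(t)|$. Throughout, $M\ge2$ and $0<\epsilon,\delta\le1/2$.

\begin{problem}\label{prob:main}
(Shadow Tomography of Ordered Measurements) We are given POVMs $\mathcal M_1,\dots,\mathcal M_M$ on $\mathbb C^d$ with outcomes in $[K]$, and copies of an unknown state $\rho$. Let $\bm p_i$ be the outcome distribution of $\mathcal M_i$ on $\rho$. Output distributions $\bm b_1,\dots,\bm b_M$ such that, with probability at least $1-\delta$, $\dK(\bm p_i,\bm b_i)\le\epsilon$ for all $i$.
\end{problem}

Our main result is that the bound \eqref{eq:two} holds for every $K$.

\begin{theorem}\label{thm:main}
Problem~\ref{prob:main} is solvable using
\begin{align*}
N=O\left(\frac{\log M\log(M/\delta)}{\epsilon^2}\right)
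\end{align*}
copies of $\rho$, where the implied constant is universal. The same bound holds on any separable Hilbert space for POVMs with outcomes in $\mathbb R$, the outputs then being distributions on $[-\infty,\infty]$.
\end{theorem}

Applying \eqref{eq:two} to all threshold events gives $O(\log(MK)\log(MK/\delta)/\epsilon^2)$. The only earlier bound we know that is free of both $K$ and $d$ is $O(M\log(M/\delta)/\epsilon^2)$, from treating the measurements one at a time. Theorem~\ref{thm:main} removes $K$ from the first bound and improves the dependence on $M$ in the second exponentially. At constant $\delta$ it is optimal among dimension-free bounds up to a factor $\log M$, since $\Omega(\log M/\epsilon^2)$ copies are necessary already for $K=2$ \cite{Aar}. As in \cite{JHL,GPSTW}, the procedure is offline and comes from a minimax argument. We make no claim of computational efficiency, and our constants are large.

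One can interpolate between Problem~\ref{prob:main} and the problem of \cite{GA}. Let $d_k(\bm p,\bm q)$ be the maximum of $|\bm p(S)-\bm q(S)|$ over all unions $S$ of at most $k$ intervals of $[K]$. For $k\ge K/2$ this is the total variation distance $d_{TV}$.

\begin{theorem}\label{thm:intervals}
Problem~\ref{prob:main} with $d_k$ in place of $\dK$ is solvable using
\begin{align*}
N=O\left(\frac{k}{\epsilon^2}\cdot\log\frac{Mk}{\epsilon}\cdot\log\frac{Mk}{\epsilon\delta}\right)
\end{align*}
copies of $\rho$, for all $K$ and $d$.
\end{theorem}

Classically, these problems are solved by the empirical distribution, which puts mass only on outcomes that can occur. A quantum procedure with polylogarithmic cost cannot have that property.

\begin{theorem}\label{thm:lower}
For every $M$ there are $M$ projective measurements, with $K=d=2^M$, for which the following holds. Any strategy that, for every $\rho$, with probability at least $2/3$ outputs $y_1,\dots,y_M$ with $\bm p_i(y_i)>0$ for all $i$, requires $N\ge M/2$ copies of $\rho$.
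\end{theorem}

For commuting measurements this last task takes one copy. Thus a task whose classical cost is independent of $K$ need not admit any substantial saving over treating the measurements separately.

\subsection{Techniques}

Call $y$ \textit{central} for $\bm p$ if $\bm p([1,y])\ge1/4$ and $\bm p([y,K])\ge1/4$. We reduce both upper bounds to the following task.

\begin{problem}\label{prob:median}
(Quantum Median Search) Given $m\ge2$ POVMs on $\mathbb C^d$ with outcomes in $[K]$, and copies of $\rho$, output $y_1,\dots,y_m$ such that, with probability at least $1-\delta$, each $y_i$ is central for $\bm p_i$.
\end{problem}

\begin{theorem}\label{thm:median}
Problem~\ref{prob:median} is solvable using $O(\log m\log(m/\delta))$ copies of $\rho$.
\end{theorem}

By the minimax theorem we may suppose that $\rho$ is drawn from a known prior. We then guess $\rho$ with the \textit{integral pretty good measurement} (PGM), defined in Section~\ref{sec:pgm}. The guess may be nearly orthogonal to $\rho$. Our main technical result says that it nevertheless has about the right cumulative distribution.

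\begin{theorem}\label{thm:pgm}
For every $\eta\in(0,1)$ there is an $n_0=\mathrm{poly}(1/\eta)$ with the following property. Let $\{\rho_x\}$ be a finite family of full-rank states on $\mathbb C^d$ with prior $\pi$, and let $\bm p_x$ be the outcome distribution of a fixed $K$-outcome POVM on $\rho_x$. Let $n\ge n_0$, draw $X\sim\pi$, and let $X'$ be the result of the integral PGM on $\rho_X^{\otimes n}$. Then
\begin{align*}
\Pr[\dK(\bm p_X,\bm p_{X'})>\eta]\le\eta.
\end{align*}
\end{theorem}

The law of $(X,X')$ can be read from the matrices $G(G+s)^{-1}$, where $G$ is the Gram matrix of the ensemble. Up to a small error, $G$ connects only states with nearby cumulative distributions, and low-degree polynomials in $G$ inherit this locality. The difficulty is that the spectrum of $G$ may occupy arbitrarily many scales, so any polynomial approximation of fixed degree makes enormous errors on the large eigenvalues. This is where we use the order. Sorting the states by a quantile turns locality into a triangular pattern of zeros. For such patterns, a Cholesky factorization lets us pay only the \textit{logarithm} of the error on each eigenvalue. We give the proof in Section~\ref{sec:kol}.

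Theorem~\ref{thm:pgm} allows each measurement to fail on a constant fraction of the prior, which repetition alone cannot repair. In Section~\ref{sec:median} we show that with $O(\log m)$ copies the PGM's predictions barely change when the prior is conditioned on a label with $m$ values. This gives Theorem~\ref{thm:median}. Section~\ref{sec:shadow} derives the upper bounds by recursively splitting the outcomes at central points, and Section~\ref{sec:lower} proves the lower bound.

\subsection{Related Works}

\textbf{Dimension-free shadow tomography.} The closest works are \cite{JHL,GPSTW}. We take from them the plan of combining the integral PGM, minimax and repetition, and from \cite{JHL} the device of measuring a random number of copies. Their guarantees depend on the number of events to be estimated, which for us is unbounded. Mishra, Lami and Wilde \cite{MLW} show that the PGM is nearly optimal for squared Euclidean loss. Kolmogorov distance is far from Euclidean: on uniform distributions over sets of equal size it is, up to scaling and a factor of two, the metric of Kalton's interlacing graphs, which do not embed equi-coarsely in Hilbert space \cite{Kalton}.

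\textbf{Gentle measurement and privacy.} Earlier procedures reuse copies by disturbing them only slightly. A measurement that is gentle on all product states is differentially private \cite{AR}, and privately learning a distribution in Kolmogorov distance takes $\Omega(\log^*K)$ samples \cite{BNSV}. So a procedure that is gentle in this sense cannot achieve Theorem~\ref{thm:main}, even for one measurement.

\textbf{Matrix analysis and recoverability.} Polynomial approximation is the standard way to prove decay for inverses of band matrices \cite{DMS}. Lemma~\ref{lem:chol} is a finite-dimensional relative of the outer-function arguments used for Hardy spaces and triangular matrices (see \cite{Pisier}). The proof of Lemma~\ref{lem:prior} uses Petz's resolvent argument \cite{Petz} in the quantitative form of \cite{CV,GW}, applied to the rotated recovery maps of \cite{JRSWW}. We prove it in full because we need closeness jointly with the hidden label $X$, whereas the usual recovery inequality concerns only the average state.

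\section{Preliminaries}

\subsection{Classical Probability Theory}\label{sec:prob}

Logarithms are natural. If $\hat{\bm p}$ is the empirical distribution of $n$ independent samples from $\bm p$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW,Massart} states that
\begin{align}\label{eq:dkw}
\Pr[\dK(\hat{\bm p},\bm p)>\tau]\le2e^{-2n\tau^2}.
\end{align}
The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:hell}
d_{TV}(\bm p,\bm q)^2\le\sum_j\left(\sqrt{\bm p(j)}-\sqrt{\bm q(j)}\right)^2.
\end{align}
Three facts follow directly from the definition of central points. They form an interval. They belong to every interval of probability more than $3/4$. Finally, if $\dK(\bm p,\bm q)\le1/4$, then every median of $\bm q$ is central for $\bm p$.

\subsection{States and the Integral Pretty Good Measurement}\label{sec:pgm}

We write $\|A\|$ for the operator norm and $\|A\|_2$ for the Hilbert--Schmidt norm. The relative entropy $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ is nonnegative and does not increase under quantum channels.

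Let $\{\sigma_x\}$ be a finite family of full-rank states with prior $\pi$, and put $\Sigma=\sum_x\pi_x\sigma_x$. The \textit{integral PGM} \cite{BT,JHL,GPSTW} is the POVM with elements
\begin{align}\label{eq:pgm}
\Gamma_x=\int_0^\infty(\Sigma+s)^{-1}\pi_x\sigma_x(\Sigma+s)^{-1}\,ds
=\int_{\mathbb R}\beta(u)\,\Sigma^{-\frac12-iu}\pi_x\sigma_x\Sigma^{-\frac12+iu}\,du,
\end{align}
where $\beta(u)=\frac{\pi}{2}\cosh^{-2}(\pi u)$ is a probability density. In an eigenbasis of $\Sigma$, both integrals multiply the entry between eigenvalues $a$ and $b$ by $(\log a-\log b)/(a-b)$, read as $1/a$ when $a=b$. Hence they agree, and $\sum_x\Gamma_x=\I$.

\section{The Pretty Good Measurement in Kolmogorov Distance}\label{sec:kol}

In this section we prove Theorem~\ref{thm:pgm}. Write $\phi(y)=y/(1+y)$.

\subsection{Approximation Lemmas}

The first lemma is the source of the independence from $K$.

\begin{lemma}\label{lem:chol}
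Let $e_1,\dots,e_\ell$ be an orthonormal basis of $\mathbb C^\ell$, and let $V_1\subseteq\dots\subseteq V_\ell$ be subspaces. Let $A,B$ be $\ell\times\ell$ matrices with $\|A\|\le1$ and $Be_t\in V_t$ for all $t$. Then
\begin{align*}
\sum_{t=1}^\ell\dist(Ae_t,V_t)^2\le2\log\det\left(\I+(A-B)^\dagger(A-B)\right).
\end{align*}
\end{lemma}
\begin{proof}
Put $Z=A-B$. Factor $\I+Z^\dagger Z=U^\dagger U$, where $U$ is upper triangular in the given basis with positive diagonal, and let $C=U^{-1}$. Then $Ce_t$ is a combination of $e_1,\dots,e_t$, so $BCe_t\in V_t$. Also $C^\dagger(\I+Z^\dagger Z)C=\I$, so $\|Ce_t\|^2+\|ZCe_t\|^2=1$. Since $A-BC=A(\I-C)+ZC$,
\begin{align*}
\dist(Ae_t,V_t)^2\le2\|e_t-Ce_t\|^2+2\|ZCe_t\|^2=4(1-C_{tt})\le4\log U_{tt}.
\end{align*}
The last step uses $C_{tt}=1/U_{tt}$. The right-hand sides sum to $4\log\det U=2\log\det(\I+Z^\dagger Z)$.
\end{proof}

We next approximate $\phi$ on the whole half-line in the logarithmic sense that Lemma~\ref{lem:chol} requires.

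\begin{lemma}\label{lem:poly}
For every integer $R\ge1$ there is a real polynomial $P$ of degree at most $R$ with $P(0)=0$ and
\begin{align*}
\int_0^\infty\log\left(1+(\phi(y)-P(y))^2\right)\frac{dy}{y^2}\le\frac{7}{\sqrt R}.
\end{align*}
\end{lemma}
\begin{proof}
Let $T_R$ be the Chebyshev polynomial, put $\Lambda=R^{3/2}$, and define
\begin{align*}
c(y)=\frac{T_R(1-2y/\Lambda)}{T_R(1+2/\Lambda)},\qquad P(y)=\phi(y)(1-c(y)).
\end{align*}
Since $c(-1)=1$, the function $P$ is a polynomial of degree at most $R$, and $P(0)=0$. The denominator of $c$ is at least $1+2R^2/\Lambda\ge2\sqrt R$, because $T_R$ is convex on $[1,\infty)$ and $T_R'(1)=R^2$.

On $[0,\Lambda]$ we therefore have $|\phi-P|\le\phi/(2\sqrt R)$. This range contributes at most $\frac1{4R}\int_0^\infty(1+y)^{-2}dy=\frac1{4R}$. For $y>\Lambda$, the bound $|T_R(z)|\le|2z|^R$ for real $|z|\ge1$ gives $|\phi(y)-P(y)|\le(4y/\Lambda)^R$. This range contributes at most
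\begin{align*}
\int_\Lambda^\infty\left(\log2+2R\log\frac{4y}{\Lambda}\right)\frac{dy}{y^2}=\frac{\log2+2R(1+\log4)}{\Lambda}\le\frac6{\sqrt R}.
\end{align*}
Adding the two contributions proves the lemma.
\end{proof}

The last lemma lets us discard atypical measurement records.

\begin{lemma}\label{lem:stable}
For matrices $W,\tilde W$ of the same shape,
\begin{align*}
\int_0^\infty\left\|\phi(W^\dagger W/s)-\phi(\tilde W^\dagger\tilde W/s)\right\|_2^2ds\le\frac83\|W-\tilde W\|_2^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $f_s(a)=a^2/(a^2+s)$. For real $a\ne0$ we have $\int_0^\infty f_s'(a)^2ds=4\int_0^\infty y^2(1+y)^{-4}dy=4/3$. Minkowski's integral inequality then gives $\int_0^\infty(f_s(a)-f_s(b))^2ds\le\frac43(a-b)^2$ for all real $a,b$.

Let $H=\left(\begin{smallmatrix}0&W\\W^\dagger&0\end{smallmatrix}\right)$, and define $\tilde H$ likewise. If $(a_j,u_j)$ and $(b_l,v_l)$ are their eigenvalues and orthonormal eigenvectors, then for any real function $f$,
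\begin{align*}
\|f(H)-f(\tilde H)\|_2^2=\sum_{j,l}(f(a_j)-f(b_l))^2|\langle u_j,v_l\rangle|^2.
\end{align*}
Applying this to $f_s$ and to the identity function gives
\begin{align*}
\int_0^\infty\|f_s(H)-f_s(\tilde H)\|_2^2\,ds\le\frac43\|H-\tilde H\|_2^2=\frac83\|W-\tilde W\|_2^2.
\end{align*}
The matrix in the statement is the lower right block of $f_s(H)-f_s(\tilde H)$.
\end{proof}

\subsection{Accuracy under a Known Prior}

\begin{proof}[Proof of Theorem~\ref{thm:pgm}]
Set
\begin{align*}
L=\lceil2/\eta\rceil,\qquad R=\lceil(112L/\eta)^2\rceil,\qquad\tau=\eta/(4R),
\end{align*}
and let $n_0$ be the least integer with $11e^{-2n_0\tau^2}\le\eta/2$. Write $\sigma_x=\rho_x^{\otimes n}$ and $F_x=F_{\bm p_x}$. If $E_1,\dots,E_K$ is the given POVM, put $E_z=E_{z_1}\otimes\dots\otimes E_{z_n}$ for $z\in[K]^n$.

\textit{Step 1: the Gram matrix.} Define a block matrix $W$, with rows indexed by $z$ and columns by $x$, by
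\begin{align*}
W_{z,x}=E_z^{1/2}(\pi_x\sigma_x)^{1/2},\qquad\text{so that}\qquad\|W_{z,x}\|_2^2=\pi_x\,\bm p_x^{\otimes n}(z).
\end{align*}
Let $G=W^\dagger W$. It acts on $\bigoplus_x\mathcal H_x$, where each $\mathcal H_x$ is a copy of $(\mathbb C^d)^{\otimes n}$. If $S$ is the block row with entries $(\pi_x\sigma_x)^{1/2}$, then $G=S^\dagger S$ and $\Sigma=SS^\dagger$. Thus $\phi(G/s)=S^\dagger(\Sigma+s)^{-1}S$, and \eqref{eq:pgm} gives
\begin{align}\label{eq:joint}
\Pr[X=x,X'=x']=\pi_x\Tr(\sigma_x\Gamma_{x'})=\int_0^\infty\|\phi(G/s)_{x',x}\|_2^2\,ds.
\end{align}

\textit{Step 2: locality.} Obtain $\tilde W$ from $W$ by replacing $W_{z,x}$ with zero whenever the empirical distribution of $z$ is at Kolmogorov distance more than $\tau$ from $\bm p_x$. By \eqref{eq:dkw},
\begin{align}\label{eq:trunc}
\|W-\tilde W\|_2^2\le2e^{-2n\tau^2}.
\end{align}
The matrix $\tilde G=\tilde W^\dagger\tilde W$ is positive semidefinite and has trace at most $1$. Its $(x',x)$ block vanishes if $\dK(\bm p_x,\bm p_{x'})>2\tau$. Let $P$ be the polynomial of Lemma~\ref{lem:poly}. By the triangle inequality, for every $s>0$,
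\begin{align}\label{eq:band}
P(\tilde G/s)_{x',x}=0\qquad\text{whenever}\qquad\dK(\bm p_x,\bm p_{x'})>2R\tau=\eta/2.
\end{align}

\textit{Step 3: one quantile.} For a set $\mathcal B$ of pairs, write $\|A\|_{\mathcal B}^2=\sum_{(x,x')\in\mathcal B}\|A_{x',x}\|_2^2$. Fix $a\in(0,1]$, let $Q_x=\min\{j:F_x(j)\ge a\}$, and define
\begin{align*}
\mathcal B_a=\{(x,x'):F_{x'}(Q_x)<a-\eta/2\},\qquad V_x=\bigoplus_{x':\,(x,x')\notin\mathcal B_a}\mathcal H_{x'}.
\end{align*}
Order the labels $x$ so that $Q_x$ is nondecreasing. Every $F_{x'}$ is nondecreasing, so the subspaces $V_x$ increase along this order. Since $F_x(Q_x)\ge a$, Eq.~\eqref{eq:band} shows that $P(\tilde G/s)$ maps $\mathcal H_x$ into $V_x$.

List orthonormal bases of the spaces $\mathcal H_x$ in this order, and assign $V_x$ to each basis vector of $\mathcal H_x$. Lemma~\ref{lem:chol}, with $A=\phi(\tilde G/s)$ and $B=P(\tilde G/s)$, gives
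\begin{align*}
\|\phi(\tilde G/s)\|_{\mathcal B_a}^2\le2\sum_\lambda\log\left(1+(\phi(\lambda/s)-P(\lambda/s))^2\right),
\end{align*}
where $\lambda$ runs over the eigenvalues of $\tilde G$ with multiplicity. Zero eigenvalues contribute nothing. For the others, integrate over $s$ and substitute $y=\lambda/s$. Lemma~\ref{lem:poly} yields
\begin{align}\label{eq:one}
\int_0^\infty\|\phi(\tilde G/s)\|_{\mathcal B_a}^2\,ds\le\frac{14}{\sqrt R}\sum_\lambda\lambda\le\frac{14}{\sqrt R}.
\end{align}

\textit{Step 4: all quantiles.} Let $\mathcal B=\{(x,x'):\dK(\bm p_x,\bm p_{x'})>\eta\}$. Suppose that $F_x(j)-F_{x'}(j)>\eta$ for some $j$, and take $a=\lfloor LF_x(j)\rfloor/L$. Then $a>F_x(j)-\eta/2>0$ and $Q_x\le j$. Hence $F_{x'}(Q_x)\le F_{x'}(j)<a-\eta/2$, that is, $(x,x')\in\mathcal B_a$. So $\mathcal B$ is covered by $\mathcal B_{1/L},\dots,\mathcal B_{L/L}$ and their transposes. As $\phi(\tilde G/s)$ is Hermitian, \eqref{eq:one} holds for the transposes too. Combining \eqref{eq:joint}, \eqref{eq:trunc}, \eqref{eq:one} and Lemma~\ref{lem:stable},
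\begin{align*}
\Pr[(X,X')\in\mathcal B]&\le2\int_0^\infty\|\phi(\tilde G/s)\|_{\mathcal B}^2\,ds+2\int_0^\infty\|\phi(G/s)-\phi(\tilde G/s)\|_2^2\,ds\\
&\le\frac{56L}{\sqrt R}+11e^{-2n\tau^2}\le\eta.\qedhere
\end{align*}
\end{proof}

\section{Quantum Median Search}\label{sec:median}

In this section we prove Theorem~\ref{thm:median}.

\subsection{Changing the Prior}

Let $\{\sigma_x\}$ be a finite family of full-rank states, let $\pi$ and $q$ be two priors, and let $w(y|x)>0$ be a classical channel with finitely many outputs. Put
\begin{align*}
\Sigma_y=\sum_x\pi_xw(y|x)\sigma_x,\qquad\Theta_y=\sum_xq_xw(y|x)\sigma_x,\qquad\Sigma=\sum_y\Sigma_y,\qquad\Theta=\sum_y\Theta_y.
\end{align*}
All these matrices are positive definite. For $\nu\in\{\pi,q\}$, consider the following experiment. Draw $X\sim q$, measure $\sigma_X$ with the integral PGM for the prior $\nu$ to obtain $X'$, and draw $Y\sim w(\cdot|X')$. Let $\mathbb P_\nu$ be the law of $(X,Y)$.

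\begin{lemma}\label{lem:prior}
We have $d_{TV}(\mathbb P_\pi,\mathbb P_q)^2\le\kappa$, where $\kappa=D\big(\bigoplus_y\Theta_y\,\big\|\bigoplus_y\Sigma_y\big)-D(\Theta\|\Sigma)$.
\end{lemma}
\begin{proof}
Give matrices $A$ and tuples of matrices $(A_y)_y$ the Hilbert--Schmidt inner product. Define
\begin{align*}
\Delta_0A=\Theta A\Sigma^{-1},\qquad\Delta(A_y)_y=(\Theta_yA_y\Sigma_y^{-1})_y,\qquad VA=(A\Sigma^{-1/2}\Sigma_y^{1/2})_y.
\end{align*}
The operators $\Delta_0$ and $\Delta$ are positive definite. From $\sum_y\Sigma_y=\Sigma$ we get $V^\dagger V=\I$, and from $\sum_y\Theta_y=\Theta$ we get $V^\dagger\Delta V=\Delta_0$. Let $\Omega_0=\Sigma^{1/2}$ and $\Omega=V\Omega_0=(\Sigma_y^{1/2})_y$. Then
\begin{align*}
\kappa=\langle\Omega,(\Delta\log\Delta)\Omega\rangle-\langle\Omega_0,(\Delta_0\log\Delta_0)\Omega_0\rangle.
\end{align*}
For $s>0$ put $v_s=(\Delta+s)^{-1}\Omega-V(\Delta_0+s)^{-1}\Omega_0$. Expanding and using the two identities for $V$,
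\begin{align*}
\langle\Omega,(\Delta+s)^{-1}\Omega\rangle-\langle\Omega_0,(\Delta_0+s)^{-1}\Omega_0\rangle=\langle v_s,(\Delta+s)v_s\rangle\ge s\|v_s\|^2.
\end{align*}
Now use $\lambda\log\lambda=\int_0^\infty\big(\frac{\lambda}{1+s}-1+\frac{s}{\lambda+s}\big)ds$. The part of the integrand that is affine in $\lambda$ cancels between the two terms of $\kappa$. Therefore
\begin{align}\label{eq:res}
\kappa\ge\int_0^\infty s^2\|v_s\|^2\,ds.
\end{align}

Let $\zeta=\frac12+iu$ with $u$ real. The formula $\lambda^\zeta=\frac{\cosh\pi u}{\pi}\int_0^\infty s^{\zeta-1}\big(1-\frac s{\lambda+s}\big)ds$ gives
\begin{align*}
\Delta^\zeta\Omega-V\Delta_0^\zeta\Omega_0=-\frac{\cosh\pi u}{\pi}\int_0^\infty s^\zeta v_s\,ds.
\end{align*}
The integral converges because $v_s$ is bounded and is $O(s^{-2})$ at infinity. As a function of $u$, it is the Fourier transform of $t\mapsto e^{3t/2}v_{e^t}$. By Plancherel's theorem, the integral of its squared norm over $u$ is $2\pi\int_0^\infty s^2\|v_s\|^2ds$. With \eqref{eq:res}, this shows that
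\begin{align}\label{eq:planch}
\int_{\mathbb R}\beta(u)\,\|\Delta^\zeta\Omega-V\Delta_0^\zeta\Omega_0\|^2\,du\le\kappa.
\end{align}

Put $C^\pi_y(u)=\Sigma^{-\zeta}\Sigma_y^\zeta$ and $C^q_y(u)=\Theta^{-\zeta}\Theta_y^\zeta$. The $y$-th component of the vector in \eqref{eq:planch} is
\begin{align*}
\Theta_y^\zeta\Sigma_y^{-iu}-\Theta^\zeta\Sigma^{-\zeta}\Sigma_y^{1/2}=\Theta^{iu}\,\Theta^{1/2}(C_y^q-C_y^\pi)\,\Sigma_y^{-iu}.
\end{align*}
The outer factors are unitary and $\Theta=\sum_xq_x\sigma_x$. So \eqref{eq:planch} reads
\begin{align*}
\sum_{x,y}q_x\int_{\mathbb R}\beta(u)\,\|\sigma_x^{1/2}(C_y^q(u)-C_y^\pi(u))\|_2^2\,du\le\kappa.
\end{align*}
On the other hand, the second form of \eqref{eq:pgm} gives $\mathbb P_\nu(x,y)=q_x\int\beta(u)\|\sigma_x^{1/2}C_y^\nu(u)\|_2^2\,du$. The reverse triangle inequality in $L^2(\beta)$ now yields $\sum_{x,y}\big(\sqrt{\mathbb P_q(x,y)}-\sqrt{\mathbb P_\pi(x,y)}\big)^2\le\kappa$. We conclude by \eqref{eq:hell}.
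\end{proof}

\subsection{Sample Complexity of Quantum Median Search}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Delete all outcomes whose POVM element is zero. Put $\eta=1/20$, take $n_0$ from Theorem~\ref{thm:pgm}, and set
\begin{align*}
h=801,\qquad T=\lceil400\log m\rceil,\qquad N_1=n_0+hT=O(\log m).
\end{align*}
Note that $2e^{-2h\eta^2}\le\eta$. Fix a finite family $\{\rho_x\}$ of full-rank states such that every state is within trace distance $1/(10N_1)$ of some $\rho_x$. Let $\bm p_{i,x}$ be the distribution of $\mathcal M_i$ on $\rho_x$. All its entries are positive.

Suppose first that a pair $(X,I)$, with $I\in[m]$, is drawn from a known joint distribution. We receive copies of $\rho_X$, are not told $I$, and lose if $y_I$ is not central for $\bm p_{I,X}$. Let $\pi$ be the law of $X$, and let $q^i$ be its law given $I=i$. We use the following procedure.
\begin{enumerate}
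\item Choose $n$ uniformly from $\{n_0,n_0+h,\dots,n_0+(T-1)h\}$.
\item Measure $n$ copies with the integral PGM for $\{\rho_x^{\otimes n}\}$ and $\pi$. Call the result $X'$.
\item For each $i$, draw $h$ samples from the known distribution $\bm p_{i,X'}$, and output their median $y_i$.
\end{enumerate}

Condition on $n$ and on $I=i$. Apply Lemma~\ref{lem:prior} with $\sigma_x=\rho_x^{\otimes n}$, $q=q^i$ and $w(\cdot|x)=\bm p_{i,x}^{\otimes h}$. The label $X$ and the $i$-th list of samples $Y$ have joint law $\mathbb P_\pi$. Under $\mathbb P_q$, Theorem~\ref{thm:pgm} and \eqref{eq:dkw} show that the empirical distribution of $Y$ is within Kolmogorov distance $2\eta$ of $\bm p_{i,X}$, except with probability $2\eta$. In that case the median of $Y$ is central. To compare the two laws, define
\begin{align*}
a_i(n)=D\Big(\sum_xq^i_x\rho_x^{\otimes n}\,\Big\|\,\sum_x\pi_x\rho_x^{\otimes n}\Big).
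\end{align*}
The states $\bigoplus_y\Theta_y$ and $\bigoplus_y\Sigma_y$ arise from the two mixtures on $n+h$ copies by applying $\mathcal M_i$ to the last $h$ copies. Hence $\kappa\le a_i(n+h)-a_i(n)$, and we lose with conditional probability at most
\begin{align*}
2\eta+\sqrt{a_i(n+h)-a_i(n)}.
\end{align*}
We also have $0\le a_i(n)\le D(q^i\|\pi)$ for all $n$. The average of $D(q^I\|\pi)$ is the mutual information of $X$ and $I$, which is at most $\log m$. When we average over $n$ the increments telescope, so by Jensen's inequality we lose with probability at most $2\eta+\sqrt{(\log m)/T}\le3/20$.

The POVMs on $N_1$ copies with outputs $(y_1,\dots,y_m)$ form a compact convex set. The probability of losing is bilinear in the POVM and the law of $(X,I)$. By the minimax theorem, one POVM loses with probability at most $3/20$ for every pair $(x,i)$.

To pass to all states, note that the analysis has slack. It gives $y_i$ with mass at least $1/2-2\eta=2/5$ on each side, and we may run the minimax argument with this stronger winning condition. Given any $\rho$, choose $\rho_x$ within trace distance $1/(10N_1)$. Replacing $\rho_x^{\otimes N_1}$ by $\rho^{\otimes N_1}$ changes the law of the output by at most $1/10$ in total variation. Replacing $\bm p_{i,x}$ by $\bm p_i$ changes the mass on either side of $y_i$ by at most $1/10$, which leaves more than $1/4$. So for every $\rho$ and every $i$, the output $y_i$ is central for $\bm p_i$ with probability at least $3/4$.

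Finally, repeat this POVM on an odd number $r\ge8\log(m/\delta)$ of fresh batches and take the median of the $r$ answers for each $i$. The central points form an interval, so this median is central whenever most of the answers are. By Hoeffding's inequality and a union bound, the failure probability is at most $me^{-r/8}\le\delta$.
\end{proof}

\section{Shadow Tomography of Ordered POVMs}\label{sec:shadow}

\subsection{Combining Estimators and Splitting Outcomes}

Because Theorem~\ref{thm:median} depends on neither $d$ nor $K$, we can apply it to measurements on blocks of copies.

\begin{lemma}\label{lem:est}
Suppose that for each $i\in[m]$ we have a measurement of $\rho^{\otimes r}$ with finitely many real outcomes, whose outcome lies in an interval $J_i$ with probability at least $4/5$. The intervals may depend on $\rho$ and need not be known. Then $O(r\log m\log(m/\delta))$ copies suffice to output a point of every $J_i$, with probability at least $1-\delta$.
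\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:median} to the state $\rho^{\otimes r}$. A central point for the $i$-th measurement lies in $J_i$.
\end{proof}

A \textit{splitting tree} of depth $\ell$ is built from the root interval $[K]$ as follows. Each node $J$ of depth less than $\ell$ receives a point $y_J\in J$. Its children are the parts of $J$ strictly below and strictly above $y_J$, when these are nonempty. We call the nodes of depth $\ell$ \textit{leaves}. The tree is \textit{balanced} for $\bm p$ if every node $J$ of depth $j$ has $\bm p(J)\le(4/5)^j$.

\begin{lemma}\label{lem:tree}
Let $0<\gamma\le1/2$, and let $\ell$ be the least integer with $(4/5)^\ell\le\gamma$. With probability at least $1-\delta$, we can find balanced trees of depth $\ell$ for all of $\bm p_1,\dots,\bm p_M$ using $O(\gamma^{-1}\log(M/\gamma)\log(M/\gamma\delta))$ copies.
\end{lemma}
\begin{proof}
We build one level at a time, using fresh copies. At depth $j$ there are at most $2^jM$ nodes in all. For a node $J$ of the $i$-th tree, define a measurement on $r_j=\lceil3(5/4)^{j+1}\rceil$ copies: apply $\mathcal M_i$ to each copy, and report the first outcome in $J$, or $\min J$ if there is none. Apply Theorem~\ref{thm:median} to these measurements with failure probability $2^{-j-1}\delta$, and let $y_J\in J$ be the answers.

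Assume that the levels so far are balanced and that the answers are central. If $\bm p_i(J)\le(4/5)^{j+1}$, the children of $J$ satisfy the required bound. Otherwise, the reported outcome has a law within total variation distance $e^{-3}<1/20$ of $\bm p_i(\cdot|J)$. Each child then has conditional mass at most $3/4+1/20=4/5$, as required. The copy bound follows from $\sum_{j<\ell}r_j=O(1/\gamma)$ and $\ell=O(\log(1/\gamma))$.
\end{proof}

\subsection{Learning the Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main} for finite $d$ and $K$]
Write $\mathcal L=\log M\log(M/\delta)$. Apply Lemma~\ref{lem:tree} with $\gamma=\epsilon/4$ and failure probability $\delta/2$. This takes $O(\mathcal L\epsilon^{-1}\log^2(1/\epsilon))=O(\mathcal L/\epsilon^2)$ copies. Assume that the trees are balanced.

For a node $J$ of depth $j<\ell$, put $J^-=J\cap[1,y_J]$, and let $\epsilon_j=(\epsilon/40)(9/10)^j$. We have $\bm p_i(J^-)\le(4/5)^j$. By Chebyshev's inequality, the frequency of $J^-$ in $\lceil5(4/5)^j/\epsilon_j^2\rceil$ samples is within $\epsilon_j$ of $\bm p_i(J^-)$ with probability at least $4/5$. For each $j$, use Lemma~\ref{lem:est} with failure probability $2^{-j-2}\delta$ to obtain all these estimates at once. The number of copies is
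\begin{align*}
\sum_{j<\ell}O\left(\Big(1+\frac{(80/81)^j}{\epsilon^2}\Big)(j+1)^2\mathcal L\right)=O\left((\ell^3+\epsilon^{-2})\mathcal L\right)=O(\mathcal L/\epsilon^2).
\end{align*}

Given $t\in[K]$, follow the nodes of the $i$-th tree that contain $t$, and collect $J^-$ whenever $y_J\le t$. The collected sets are disjoint, and there is at most one per depth. Their union is $[1,t]$, except possibly for part of one leaf. So the sum $\hat F_i(t)$ of their estimates satisfies
\begin{align*}
|\hat F_i(t)-F_{\bm p_i}(t)|\le\gamma+\sum_j\epsilon_j\le\epsilon/2.
\end{align*}
Output any distribution $\bm b_i$ whose cumulative distribution function is uniformly within $\epsilon/2$ of $\hat F_i$. One exists, namely $\bm p_i$, and any such choice has $\dK(\bm p_i,\bm b_i)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
Apply Lemma~\ref{lem:tree} with $\gamma=\epsilon/(4k)$ and failure probability $\delta/2$. The leaves and splitting points of each tree partition $[K]$ into $\mathrm{poly}(k/\epsilon)$ cells. Call a union of consecutive cells a \textit{grid interval}.

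If $\hat p$ is the frequency of an event of probability $p>0$ in $r$ samples, then $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/r$. For $p=0$ the error is zero. Put $\alpha=\epsilon/(8\sqrt k)$. Lemma~\ref{lem:est}, with $r=\lceil5/\alpha^2\rceil$ and failure probability $\delta/2$, estimates $\sqrt{\bm p_i(J)}$ to within $\alpha$ for all $i$ and all grid intervals $J$. Both stages fit in the stated number of copies.

Output any $\bm b_i$ that agrees with these estimates to within $\alpha$ and gives every leaf mass at most $\gamma$. Again $\bm p_i$ is such a distribution. A union $S$ of at most $k$ intervals consists of at most $k$ disjoint grid intervals $J$ and at most $2k$ parts of leaves. By Cauchy--Schwarz,
\begin{align*}
|\bm p_i(S)-\bm b_i(S)|&\le2k\gamma+2\alpha\sum_J\left(\sqrt{\bm p_i(J)}+\sqrt{\bm b_i(J)}\right)\le2k\gamma+4\alpha\sqrt k=\epsilon.\qedhere
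\end{align*}
\end{proof}

\subsection{Continuous Outcomes and Infinite Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main} in general]
Let $N$ be the number of copies that suffices in the finite case for accuracy $\epsilon/3$ and failure probability $\delta/2$. We first treat a finite set $\mathcal S$ of states on the separable space $\mathcal H$.

Choose finitely many points that cut $\mathbb R$ into open intervals of probability at most $\epsilon/3$, for every $\mathcal M_i$ and every $\rho\in\mathcal S$. Round the outcomes in each open interval to one point of that interval. This leaves finitely many outcomes and moves each distribution by at most $\epsilon/3$ in $\dK$. Next choose a finite-rank projector $\Pi$ such that each $\rho\in\mathcal S$ is within trace distance $\min\{\epsilon/3,\delta/(2N)\}$ of $\Pi\rho\Pi/\Tr(\Pi\rho)$. Use the finite procedure for the rounded measurements compressed by $\Pi$, answering arbitrarily on the complement of $\Pi^{\otimes N}$. On every state of $\mathcal S$, it has accuracy $\epsilon$ with probability at least $1-\delta$.

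We pass to all states by compactness. Let $\mathcal Y$ be the space of $M$-tuples of probability measures on $[-\infty,\infty]$ with the weak topology. It is compact and metrizable. The Kolmogorov distance is the supremum of $|\int f\,d(\bm p-\bm b)|$ over continuous nonincreasing $f:[-\infty,\infty]\to[0,1]$. So the set $\mathcal Y_\rho$ of correct answers for $\rho$ is closed.

POVMs with outcomes in $\mathcal Y$ correspond to positive unital linear maps $\Gamma:C(\mathcal Y)\to B(\mathcal H^{\otimes N})$. By the Banach--Alaoglu and Tychonoff theorems, these maps form a compact set under pointwise weak-$*$ convergence. The success probability on $\rho$ is the infimum of $\Tr(\rho^{\otimes N}\Gamma(f))$ over continuous $f\ge1_{\mathcal Y_\rho}$, so it is upper semicontinuous in $\Gamma$. Hence the POVMs that succeed on $\rho$ with probability at least $1-\delta$ form a closed set. We have shown that any finitely many of these sets intersect, so they have a common point.
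\end{proof}

\subsection{Exemplary Applications}

Consider $M=\mathrm{poly}(n)$ Hamiltonians on $n$ qubits. Each may have $2^n$ distinct energies. At constant $\epsilon$ and $\delta$, applying two-outcome shadow tomography to the threshold events gives a bound polynomial in $n$. Theorem~\ref{thm:main} learns the cumulative energy distributions of all the Hamiltonians from $O(\log^2n)$ copies.

Gong and Aaronson apply their theorem to the means of operators $O_i$, with a cost that grows as $K\max_i\|O_i\|^4$. Here both factors can be avoided.

\begin{corollary}
Let $O_1,\dots,O_M$ be self-adjoint operators, possibly unbounded, with finite means $o_i$ and finite variances $s_i^2$ in the state $\rho$. Using $O(\log M\log(M/\delta)/\epsilon^2)$ copies, and no prior bound on $o_i$ or $s_i$, we can output $\hat o_1,\dots,\hat o_M$ such that $|\hat o_i-o_i|\le\epsilon s_i$ for all $i$ with probability at least $1-\delta$.
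\end{corollary}
\begin{proof}
Lemma~\ref{lem:est} extends to arbitrary real-valued measurements: apply Theorem~\ref{thm:main} to $\rho^{\otimes r}$ with accuracy $1/4$, and take medians of the outputs. Use it with the average of $r=\lceil5/\epsilon^2\rceil$ measurements of $O_i$, which lies in $[o_i-\epsilon s_i,o_i+\epsilon s_i]$ with probability at least $4/5$.
\end{proof}

Theorem~\ref{thm:intervals} also removes $K$ from the original total variation problem when the distributions have a simple shape. We use the classical minimum-distance argument \cite{DL}. A \textit{$k$-histogram} is a distribution that is constant on each part of some partition of $[K]$ into at most $k$ intervals.

\begin{corollary}
Let $\mathrm{opt}_i$ be the total variation distance from $\bm p_i$ to the nearest $k$-histogram. With the number of copies in Theorem~\ref{thm:intervals}, we can output $\bm h_1,\dots,\bm h_M$ such that $d_{TV}(\bm p_i,\bm h_i)\le3\,\mathrm{opt}_i+2\epsilon$ for all $i$ with probability at least $1-\delta$.
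\end{corollary}
\begin{proof}
Let $\bm h_i$ be a $k$-histogram closest to $\bm b_i$ in $d_k$, and let $\bm h_i^*$ attain $\mathrm{opt}_i$. The set where $\bm h_i>\bm h_i^*$ is a union of at most $k$ intervals. Thus $d_{TV}(\bm h_i,\bm h_i^*)=d_k(\bm h_i,\bm h_i^*)\le2d_k(\bm b_i,\bm h_i^*)\le2(\epsilon+\mathrm{opt}_i)$, and the triangle inequality finishes the proof.
\end{proof}

Every log-concave distribution on $[K]$ is within total variation distance $\epsilon$ of an $O(\epsilon^{-1}\log(1/\epsilon))$-histogram \cite{CDSS}. At constant $\delta$, log-concave outcome distributions can therefore be learned in total variation from $\tilde O(\log^2M/\epsilon^3)$ copies, where $\tilde O$ hides only powers of $\log(1/\epsilon)$.

\section{The Lower Bound}\label{sec:lower}

We use the states and measurements of the hidden matching problem \cite{BJK}, with the $M$ coordinate matchings of the hypercube.

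\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Index a basis of $\mathbb C^d$ by the vertices $v\in\{0,1\}^M$. For a uniformly random $x\in\mathbb F_2^d$, let
\begin{align*}
|\psi_x\rangle=\frac1{\sqrt d}\sum_v(-1)^{x_v}|v\rangle.
\end{align*}
Let $\mathcal M_i$ measure in the basis of vectors $(|v\rangle+(-1)^c|v'\rangle)/\sqrt2$, where $\{v,v'\}$ is an edge in direction $i$ and $c\in\mathbb F_2$. Such an outcome has positive probability exactly when $x_v+x_{v'}=c$.

We may assume that the strategy is a POVM with rank-one elements $|\xi\rangle\langle\xi|$, each followed by a fixed answer. Fix one element and put $f(x)=\langle\xi|\psi_x^{\otimes N}\rangle$. Its Fourier coefficients $\hat f(a)$ vanish when $a\in\mathbb F_2^d$ has weight more than $N$.

The answer names one edge in each direction. These edges contain no cycle, because a cycle in the hypercube uses every direction an even number of times. Their incidence vectors therefore span a subspace $U\subseteq\mathbb F_2^d$ of dimension $M$. The answer is correct on an affine subspace $C$, whose indicator has Fourier coefficients $\pm2^{-M}$ on $U$ and zero elsewhere. Hence
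\begin{align*}
\mathbb E_x\left[|f(x)|^21_C(x)\right]\le2^{-M}\sum_{Q\in\mathbb F_2^d/U}\Big(\sum_{a\in Q}|\hat f(a)|\Big)^2.
\end{align*}
There are $M$ coordinates onto which $U$, and hence every coset $Q$, projects bijectively. So $Q$ contains at most $\sum_{j\le N}\binom Mj$ vectors of weight at most $N$. If $N<M/2$, this number is at most $2^{M-1}$. By Cauchy--Schwarz and Parseval's identity, the right-hand side is then at most $\frac12\mathbb E_x|f(x)|^2$. Summing over the POVM elements shows that the strategy succeeds with probability at most $1/2$.
\end{proof}

\section{Open Problems}

We have shown that cumulative distributions can be learned within the best dimension-free bound known for two outcomes. Several questions remain.

\textbf{Other Classes of Events.}

(1) Classically, the probabilities of all events in a class of VC dimension $v$ can be learned at a cost independent of $K$. Do $\mathrm{poly}(v,\log M,1/\epsilon)$ copies suffice for $M$ quantum measurements? Theorem~\ref{thm:intervals} answers this for unions of intervals. Lemma~\ref{lem:prior} makes no use of the order, so the missing piece is an analogue of Theorem~\ref{thm:pgm}. Our proof of that theorem depends on the nested subspaces in Lemma~\ref{lem:chol}.

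\textbf{Tight Bounds on $M$.}

(2) The gap between $\log M$ and $\log^2M$ is the same as for two outcomes. Do the two problems have the same sample complexity, up to a constant factor?

\textbf{Computational Complexity.}

(3) Li \cite{Li} recently gave a polynomial-time procedure that estimates $M$ bounded observables from $\mathrm{polylog}(M)/\epsilon^2$ copies. Is there a polynomial-time procedure for Quantum Median Search whose number of copies is polylogarithmic in $m$ and independent of $K$ and $d$?

\end{document}
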